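# How Many Covariates Can Be Selected in High-dimensional Varying-coefficient Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection theory for varying-coefficient models allows more candidate covariates than the sample size $n$, but keeps the number of relevant ones small. We determine how large that number can be. Suppose that the nonzero coefficient functions have smoothness $\alpha$ and norms bounded away from zero, and that the second moments of the covariates have smoothness $\gamma$ in the index variable. For $\gamma>0$, the largest identifiable model has $n^{2\alpha^*/(2\alpha^*+1)+o(1)}$ covariates, where $\alpha^*>\alpha+\gamma$ is an explicit piecewise rational function of $\alpha$ and $\gamma$. For $\gamma=0$, it has $n^{2\alpha/(2\alpha+1)}\exp\{(c+o(1))\sqrt{\log n}\}$ covariates, and we find $c$ exactly. Both limits are attained in polynomial time. In contrast, the global minimizer of spline least squares with the $L_0$ or truncated $L_1$ penalty loses its oracle property before these limits are reached, by a power of $n$ when $\gamma>0$.

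**Keywords:** higher-order bias correction, large-p small-n, minimax lower bound, model selection, oracle property, truncated $L_1$ penalty

## 1. Introduction

In genomic and clinical studies, the effects of many covariates may change with time or age, and their correlations may change as well. The varying-coefficient model (Hastie and Tibshirani, 1993) accommodates both kinds of change. Selecting its relevant covariates is difficult because there are many candidates and each one carries an infinite-dimensional parameter.

Wei, Huang and Li (2011) studied this problem with the adaptive group LASSO, and Fan, Ma and Dai (2014) with marginal screening. Xue and Qu (2012) used the truncated $L_1$ penalty (TLP) of Shen, Pan and Zhu (2012), and gave conditions under which its global minimizer equals the oracle estimator. They kept the number $s$ of relevant covariates fixed. Cheng, Honda and Zhang (2016) analyzed forward selection with $s$ a power of $\log n$. Klopp and Pensky (2015) obtained minimax estimation rates for growing $s$, with covariates independent of the index. To our knowledge, the largest $s$ for which selection is possible has not been determined.

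In linear regression with $d$ independent Gaussian covariates and fixed signal strength, $s$ can be of order $n/\log d$ (Wainwright, 2009). Varying coefficients create a further obstacle. Least squares can fit at most $n/s$ basis functions per covariate, which leaves a total approximation error of order $\sqrt s\,(s/n)^\alpha$. When correlations vary with the index, this error can imitate the effect of an irrelevant covariate or cancel that of a relevant one.

We find how much of this confounding can be removed, for every degree of smoothness of the design. The answer gives a limit on $s$ that holds for all procedures and is attained by a polynomial-time algorithm. Global minimization of the penalized least squares criterion does not deliver the oracle estimator up to this limit. For example, with Lipschitz coefficients and Lipschitz second moments, its oracle property fails at about $n^{4/5}$ relevant covariates, while the true limit is $n^{15/16+o(1)}$.

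Several of our tools have antecedents. Decorrelating weights are used in debiased regression (Zhang and Zhang, 2014). Bias corrections with more basis functions than observations, truncated according to a product of resolutions, come from Robins et al. (2008). Kong and Valiant (2018) used unbiased estimates of polynomials in an unknown covariance matrix. Our correction for $\gamma=0$ is a stochastic form of cascadic multigrid (Bornemann and Deuflhard, 1996). Factors of the form $e^{C\sqrt{\log n}}$ also appear in the bounds of Aronow and Lopatto (2026) for variance estimation under rough design. Our lower bound uses contraction of information along a tree, as in Evans et al. (2000) and Polyanskiy and Wu (2017).

Section 2 sets up the problem, and Section 3 states the results. Section 4 gives the algorithm, Section 5 gives examples, and Section 6 discusses limitations. Assumptions and proofs are in the appendices.

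## 2. Varying-coefficient Model

We observe $n$ independent copies of $(X,U,Y)$, where $X\in\mathbb R^d$, $U\in[0,1]$ has density $f$, and
$$Y=\sum_{j=1}^d\beta_j(U)X_j+\varepsilon. \tag{1}$$
Let $A_0=\{j:\beta_j\ne0\}$ and
$$G(u)=f(u)\,E(XX^T\mid U=u).$$

Write $\mathcal P(s)$ for the class of laws satisfying conditions (C1)–(C6) in Appendix A. In this class $|A_0|\le s$, and the nonzero coefficients are $\alpha$-smooth with norms bounded away from zero. The eigenvalues of the unknown matrix $G(u)$ lie in $[\kappa_-,\kappa_+]$, and $G$ is $\gamma$-smooth. The case $\gamma=0$ means that no continuity of $G$ is assumed, as in Xue and Qu (2012). The minimax probability of incorrect selection is
$$R_n(s)=\inf_{\hat A}\sup_{P\in\mathcal P(s)}P(\hat A\ne A_0).$$

## 3. Model Selection in High-dimensional Data

Put $a(x)=2x/(2x+1)$. For $\gamma>0$, let $\vartheta=\max(1-\gamma/\alpha,0)$ and define the effective smoothness
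$$\alpha^*=\min_{q\ge1,\ r\ge0}\ \frac{(\alpha+q\gamma)(2\alpha+1+q+r)}{q+\sum_{i=1}^r\vartheta^i}, \tag{2}$$
where $q$ and $r$ are integers. The ratio diverges with $q+r$, so the minimum is attained and exceeds $\alpha+\gamma$.

**Theorem 1** *Let $\gamma>0$ and fix $\epsilon>0$.*

*(i) If $s\le n^{a(\alpha^*)-\epsilon}$, then the algorithm of Section 4 uses a number of arithmetic operations polynomial in $n$ and $d$, and its output satisfies*
$$\sup_{P\in\mathcal P(s)}P(\hat A\ne A_0)\to0.$$

*(ii) If $s\ge n^{a(\alpha^*)+\epsilon}$, then $\liminf R_n(s)\ge1/2$.*

Without smoothness of $G$, the exponent is $a(\alpha)$, and we also identify the next term. Let
$$\ell=\log\frac{\sqrt{\kappa_+}+\sqrt{\kappa_-}}{\sqrt{\kappa_+}-\sqrt{\kappa_-}},\qquad s_n=n^{a(\alpha)}\exp\left\{\frac{2\sqrt{2\alpha\ell\log n}}{2\alpha+1}\right\}.$$

**Theorem 2** *Let $\gamma=0$. There is a constant $C_1$ such that the conclusion of Theorem 1(i) holds if $s\le s_n\exp\{-C_1(\log n)^{1/4}\}$, and that of Theorem 1(ii) holds if $s\ge s_n\exp\{C_1(\log n)^{1/4}\}$.*

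Both lower bounds hold with uniform $U$, conditionally Gaussian $X$, and independent standard normal errors. Below the limits, refitting by least squares on $\hat A$ returns the oracle estimator with probability tending to one.

We compare this with the TLP criterion
$$\frac1{2n}\sum_{i=1}^n\Big\{Y_i-\sum_jh_j(U_i)X_{ij}\Big\}^2+\lambda_n\sum_j\min(\|h_j\|_n/\tau_n,1), \tag{3}$$
where the $h_j$ are splines and $\|h_j\|_n^2=n^{-1}\sum_ih_j^2(U_i)X_{ij}^2$.

**Theorem 3** *Let $\gamma\ge0$ and $n^{a(\alpha+\gamma)}\log n\le s\le n$. Take any nonrandom spline spaces that contain the constants and have dimension at most $n/s$. There are laws in $\mathcal P(s)$ under which the following holds with probability tending to one. For all $\lambda_n,\tau_n>0$, no global minimizer of (3) is a least squares fit on $A_0$ with $\|h_j\|_n>0$ for all $j\in A_0$. The same is true for the $L_0$ penalty.*

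## 4. Implementation

### 4.1 An Algorithm

For functions on $[0,1]$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Lebesgue $L_2$ inner product and norm. Let $\|\cdot\|_\infty$ be the supremum of the Euclidean or operator norm. Subvectors are padded with zeros when necessary, and $e_j$ is the $j$th coordinate vector.

For $N$ a power of two, let $\mathcal V_N$ be the piecewise polynomials of degree at most $p=\lceil\max(\alpha,\gamma)\rceil$ on $N$ equal cells. Let $\Pi_N$ be the entrywise orthogonal projection onto $\mathcal V_N$, with kernel $k_N$. Write $\mathcal V_N^A$ for the corresponding vector functions with coordinates in $A$.

The sample is divided into batches of size $m$. Given a working set $A$, one batch gives the estimates
$$\frac1m\sum_ik_N(\cdot,U_i)X_{iA}X_i^Tw(U_i)\qquad\text{and}\qquad\frac1m\sum_ik_N(\cdot,U_i)X_{iA}X_i^T. \tag{4}$$
They are unbiased for $\Pi_N(Gw)_A$ and $\Pi_NG_{A\cdot}$, respectively. The resolutions $K\le N_0$ and the other tuning parameters are specified in Section 4.2.

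**Scores.** From one batch, compute the least squares fit $g\in\mathcal V_{N_0}^A$. Take $j\notin A$ and an element $h$ of an orthonormal basis of $\mathcal V_K$. A *corrector*, defined below, changes the $A$-coordinates of $\varphi=he_j$ to produce a weight function $\hat w$. On a new batch, compute
$$\frac1m\sum_i\hat w(U_i)^TX_i\{Y_i-g(U_i)^TX_i\}. \tag{5}$$
Repeat the correction and (5) on new batches $\lceil\log^2(nd)\rceil$ times, keeping the preliminary fits fixed, and take the median. The *score* of $j$ is the Euclidean norm of these medians over $h$. All pairs $(j,h)$ share the same batches.

**Cascade corrector with top level $J$.** Let $N_i$ be the smallest power of two that is at least $N_0e^{ik\ell/\alpha}$. Start with $w=\varphi$. For $i=J,J-1,\dots,0$, and for each root $t$ of the degree $k$ Chebyshev polynomial on $[\kappa_-,\kappa_+]$, replace $w$ by
$$w-t^{-1}\Pi_{N_i}(Gw)_A.$$
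At each step, estimate the last term by (4) on a new batch.

**Tree corrector, for $\gamma>0$.** From the batch used for $g$, compute a piecewise constant estimate $G_*$ of $G_{AA}$. It uses the second formula in (4), with degree zero and a dyadic number of cells within a factor of two of $\sqrt{N_0}$.

For this corrector, let $x_i=1+i\delta$, and let $N_i$ be the smallest power of two that is at least $N_0^{x_i}$. Let $I$ be the first index with $\alpha x_I>y'$. Put $G^i=\Pi_{N_i}G_{A\cdot}$ and
$$\Delta_0=\Pi_{N_0},\qquad\Delta_i=\Pi_{N_i}-\Pi_{N_{i-1}}\quad(0<i<I),\qquad\Delta_I=\mathrm{Id}-\Pi_{N_{I-1}}.$$

The input $\varphi$ has *type* zero. A function $w$ of type $i$ admits the following *moves*, where $i^-=\max(i-1,0)$.

| Move | New type | Weight | Cost |
|---|---|---|---|
| $G^0w-G_*w_A$ (the free move) | $i$ | $0$ | $1$ |
| $(G^e-G^{e-1})w$, for $1\le e\le i^-$ | $i$ | $x_e$ | $x_e$ |
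| $\Delta_{i'}\{(G_{A\cdot}-G^{i^-})w\}$, for $0\le i'\le I$ | $i'$ | $x_{\max(i,i')}$ | $x_{i'}$ |

A *word* is a sequence of moves. In its $l$th move, the projections defining $\Delta_{i'}$ use degree $(T+2+l)p$, while $G^i$ always has degree $p$. The *order* of a word with final type $i$ is $\alpha x_i$ plus $\gamma$ times its total weight. A word is *retained* if its length is at most $T$ and all its prefixes, including itself, have order at most $y'$.

Set $w_\emptyset=\varphi$. For a word $\omega$ followed by a move $S$, set $w_{\omega S}=-G_*^{-1}Sw_\omega$. The corrector is the sum of $w_\omega$ over retained words. Each move is estimated by (4), with a new batch for each position in the word.

**Selection.** The *full corrector* is the tree corrector if $\gamma>0$, and the cascade with the $J$ given below if $\gamma=0$. Start with $A=\emptyset$, and use new batches in every round.

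1. For $\lceil\log^2n\rceil$ rounds, add every covariate whose score exceeds $1/\log n$, using the cascade with top level zero.
2. Run $\lceil\log^2n\rceil$ more such rounds with the full corrector.
3. Return those $j\in A$ whose score relative to $A\setminus\{j\}$, with the full corrector, exceeds $1/\log n$.

### 4.2 Tuning Parameter Selection

The classes $\mathcal P(s)$ are nested, so we replace $s$ by its upper limit in Theorem 1(i) or Theorem 2. Decreasing $\epsilon$ if necessary gives $s\ge n^{a(\alpha)}$. With $C_0$ from Appendix A, set
$$m=\lfloor n/(\log n)^{2C_0+4}\rfloor,\qquad\bar s=s\log^5n,\qquad k=\lceil(\log n)^{1/4}\rceil.$$
Let $N_0$ and $K$ be the largest powers of two not exceeding $m/(\bar s\log n)$ and $\log n$, respectively. The algorithm stops with an arbitrary answer if $|A|>\bar s$ or a required inverse does not exist.

For $\gamma=0$, take $J=\lfloor k^{-1}\sqrt{2\alpha\log n/\ell}\rfloor-2$.

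For $\gamma>0$, define $y\in[\alpha,\alpha^*)$ by $s=n^{a(y)}$, and take
$$y'=\frac{y+\alpha^*}2,\qquad\gamma'=\min\Big(\frac\gamma2,\frac14\Big),\qquad T=\Big\lceil\frac{y'}{\gamma'}\Big\rceil,\qquad\delta=\frac{y'-y}{2\alpha+2\gamma(T+1)}.$$
The number of retained words is then bounded. All resolutions in both correctors are polynomial in $n$, which proves the claim about computation.

## 5. Examples

Table 1 evaluates the exponents for three pairs of smoothness levels.

| $(\alpha,\gamma)$ | Minimizing $(q,r)$ | $\alpha^*$ | $a(\alpha+\gamma)$ | $a(\alpha^*)$ |
|---|---|---|---|---|
| $(1,1)$ | $(2,0)$ | $15/2$ | $4/5$ | $15/16$ |
| $(2,1)$ | $(2,1)$ | $64/5$ | $6/7$ | $128/133$ |
| $(2,2)$ | $(2,0)$ | $21$ | $8/9$ | $42/43$ |

Table 1: The oracle property of the global minimizer fails beyond the exponent $a(\alpha+\gamma)$. Selection is possible up to the exponent $a(\alpha^*)$.

The covariance $0.5^{|j-j'|}$ in the simulations of Xue and Qu (2012) has eigenvalues in $[1/3,3]$. If $G(u)$ may vary arbitrarily within these bounds and $\alpha=2$, then Theorem 2 gives $s_n=n^{4/5}\exp\{0.8\sqrt{\log2\cdot\log n}\}$.

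## 6. Discussion

For every finite smoothness of the design, varying coefficients reduce the largest identifiable model by a power of $n$ relative to linear regression. Even so, selection remains possible well after the approximation error of the oracle spline fit exceeds each individual signal. Our algorithm reaches this range by using resolutions at which the coefficient functions cannot be estimated, although suitable averages of them can.

The results have three limitations. For $\gamma>0$, they determine the exponent but not the subpolynomial factor. The algorithm uses $s$, the smoothness levels and the eigenvalue bounds. Finally, its tuning is designed for the asymptotic proof, and we make no claim about its performance at moderate sample sizes.

## Appendix A. Assumptions

The Hölder ball $\mathcal H(\alpha,L)$ consists of functions whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, the last being $(\alpha-\lceil\alpha\rceil+1)$-Hölder with constant $L$. Fix $\alpha\ge1$, $\gamma\ge0$, $0<c_1<L^2$, $0<\kappa_-<\kappa_+$ and $C_0\ge3(1+\kappa_+)$.

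(C1) *$|A_0|\le s$. For $j\in A_0$, $\beta_j\in\mathcal H(\alpha,L)$ and $E\beta_j^2(U)\ge c_1$.*

(C2) *$E(\varepsilon\mid X,U)=0$ and $E\{\exp(\varepsilon^2/C_0)\mid X,U\}\le2$.*

(C3) *$C_0^{-1}\le f\le C_0$.*

(C4) *The eigenvalues of $G(u)$ lie in $[\kappa_-,\kappa_+]$. If $\gamma>0$, then $v^TG(\cdot)v\in\mathcal H(\gamma,C_0)$ for every unit vector $v$.*

(C5) *$E[\exp\{(v^TX)^2/C_0\}\mid U]\le2$ for every unit vector $v$.*

(C6) *$s\le d\le\exp\{(\log n)^{C_0}\}$.*

Conditions (C1)–(C5) parallel those of Xue and Qu (2012). We let $s$ grow, impose the noise condition conditionally, and replace bounded coordinates by a sub-Gaussian vector. Only the negative results use $s\le d$.

## Appendix B. Outline of Proofs

Lemmas 4–7 reduce consistent selection to a bias bound and a variance bound for the corrector. A correction at resolution $N$ multiplies the variance by about $N/N_0$. Lemma 8 solves the resulting trade-off and produces (2).

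Lemmas 9–11 give the lower bound. One block of relevant covariates raises the effective noise level. Other blocks connect a designated covariate to the response through random rotations at several resolutions. Each rotation reduces the available information by a factor corresponding to the variance cost of correcting for it.

Constants $c,C>0$ may change between occurrences. They depend only on the fixed parameters above and on $\epsilon$. All statements are for sufficiently large $n$.

## Appendix C. Technical Lemmas

For any fixed degree at least $p$, the kernel $k_N$ is bounded by $CN$ and vanishes unless its arguments share a cell. Together with Taylor's theorem, this gives
$$\begin{gathered}\|\Pi_Nw\|_\infty\le C\|w\|_\infty,\qquad\|\Pi_Nw\|\le C\sqrt N\int|w|,\\ \|\beta_D-\Pi_N\beta_D\|_\infty\le C|D\cap A_0|^{1/2}N^{-\alpha},\qquad\|G-\Pi_NG\|_\infty\le CN^{-\gamma}\end{gathered} \tag{6}$$
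for every set $D$ of covariates. Condition (C5) gives
$$E\{(v^TX)^2(v'^TX)^2\mid U\}\le C|v|^2|v'|^2. \tag{7}$$

In Lemmas 4–7, $A$ is independent of the current batches and $|A|\le\bar s$. Put
$$M=A_0\setminus A,\qquad r=\beta-g=r_A+\beta_M,\qquad b=\sqrt s\,N_0^{-\alpha}.$$
Our tuning gives $1\le b\le\sqrt s$.

**Lemma 4** *With probability $1-O(n^{-2})$,*
$$\|r\|_\infty\le C(b+|M|^{1/2})\log n,$$
*and, if $\gamma>0$, $\|G_*-G_{AA}\|_\infty\le CN_0^{-\gamma'}$.*

Proof: We use the following covariance bound (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Take $m'$ independent copies of a vector with bounded sub-Gaussian norm and dimension at most $D\le m'$. Their sample second moment matrix is within $C\sqrt{D/m'}$ of its mean in operator norm, with probability at least $1-2e^{-cD}$.

By binomial concentration, every one of the $N_0$ cells contains at least $c\bar s\log n$ observations with the required probability. The local regressors are $X_A$ times the rescaled Legendre polynomials. Their sample second moment matrices therefore have eigenvalues bounded below in all cells. Since least squares is a projection, with $h=\Pi_{N_0}\beta_A$ we get
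$$\|g-h\|_\infty\le C\max_i|Y_i-h(U_i)^TX_i|.$$
By (6), each residual has sub-Gaussian norm at most $C(b+|M|^{1/2})$. This proves the first claim.

With $N_*\asymp\sqrt{N_0}$ cells, the same concentration bounds give $\|G_*-G_{AA}\|_\infty\le CN_*^{-\min(\gamma,1)}+C\sqrt{N_*\bar s/m}$. This proves the second claim. ■

From now on, means and variances of correctors and scores are conditional on preliminary fits satisfying Lemma 4.

**Lemma 5** *Suppose that $\hat w$ is obtained from $\varphi$, with $\|\varphi\|=1$, by $t$ estimated cascade steps or $t$ estimated maps $-G_*^{-1}S$. Let $N_{(l)}$ be the resolution of step $l$, where a move of cost $x_i$ has resolution $N_i$. Then (5) has variance at most*
$$C^{t+1}\,\frac{1+\|r\|_\infty^2}m\prod_{l=1}^t\frac{N_{(l)}}{N_0}.$$

Proof: We first show that each estimated step $\hat Q$, with mean $Q$ and resolution $N$, satisfies
$$\begin{gathered}E\|\hat Qw\|^2\le C\frac N{N_0}\|w\|^2,\qquad\operatorname{Var}\langle\hat Qw,\psi\rangle\le\frac Cm\|w\|^2\|\psi\|_\infty^2,\\ \|Q^*\psi\|_\infty\le C\|\psi\|_\infty.\end{gathered} \tag{8}$$
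The last bound follows from (6) and the boundedness of $G$ and $G_*^{-1}$.

The random summands in (4), applied to $w$, are
$$F_1(u)=k_N(u,U)X_AX^Tw(U),\qquad F_2(u)=k_N(u,U)X_AX^Tw(u).$$
Both satisfy $E\|F_i\|^2\le CN|A|\|w\|^2$, by (7). Also, $\langle F_1,\psi\rangle=(\Pi_N\psi)(U)^TX_A\,X^Tw(U)$ has second moment at most $C\|w\|^2\|\psi\|_\infty^2$.

For $F_2$, apply the Cauchy–Schwarz inequality with the measure $|k_N(u,U)|\,du$, whose mass is bounded. This gives
$$E\langle F_2,\psi\rangle^2\le C\|w\|^2\|\psi\|_\infty^2,\qquad E\Big(\int|F_2|\Big)^2\le C|A|\|w\|^2.$$
By (6), it follows that $E\|\Pi_{N'}F_2\|^2\le CN'|A|\|w\|^2$ for every $N'$, even when $N'<N$. This covers the moves that lower the type. Averaging $m$ summands and using $|A|/m\le1/N_0$ proves (8).

Let $\hat w_l$ be the weight after $l$ steps. Given $\hat w_t$, statistic (5) has mean $\langle\hat w_t,Gr\rangle$ and variance at most $C(1+\|r\|_\infty^2)\|\hat w_t\|^2/m$. By independence of the batches,
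$$\operatorname{Var}\langle\hat w_l,\psi\rangle\le\frac Cm\|\psi\|_\infty^2E\|\hat w_{l-1}\|^2+\operatorname{Var}\langle\hat w_{l-1},Q_l^*\psi\rangle.$$
Iterating from $\psi=Gr$ and applying (8) completes the proof. ■

The mean of either corrector is a linear map $W$ on $\mathcal V_K^{A^c}$, with $(W\varphi)_{A^c}=\varphi$. We say that it has *bias at most $\eta$* if, uniformly in $\varphi$,
$$\|W\varphi\|\le C\|\varphi\|,\quad|\langle GW\varphi,(W\varphi)_A\rangle|\le o(1)\|\varphi\|^2,\quad|\langle GW\varphi,r_A\rangle|\le\eta\|\varphi\|. \tag{9}$$

**Lemma 6** *The cascade with top level $J$ has bias at most $C2^Je^{-Jk\ell}(b+e^{-k\ell}\|r_A\|)$.*

Proof: Use the inner product $\langle v,w\rangle_G=\langle Gv,w\rangle$, and let $P_i$ be the corresponding projection onto $\mathcal V_{N_i}^A$. The map $w\mapsto\Pi_{N_i}(Gw)_A$ is self-adjoint. It has spectrum in $[\kappa_-,\kappa_+]$ on $\mathcal V_{N_i}^A$ and vanishes on the orthogonal complement.

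The Chebyshev polynomial, normalized to equal one at zero, is bounded by $2e^{-k\ell}$ on $[\kappa_-,\kappa_+]$. Hence the mean map $Q_i$ of level $i$ is self-adjoint and satisfies
$$Q_i=\mathrm{Id}-P_i+Q_iP_i,\qquad\|Q_iP_i\|_G\le2e^{-k\ell}.$$
We have $W=Q_0\cdots Q_J$. Each $Q_i$ is a contraction commuting with $P_J$, so $\|W\varphi\|_G\le\|\varphi\|_G$ and $\|P_JW\varphi\|_G\le2e^{-k\ell}\|\varphi\|_G$. Since $(W\varphi)_A\in\mathcal V_{N_J}^A$, the first two bounds in (9) follow.

Let $r^{(-1)}=r_A$ and $r^{(i)}=Q_ir^{(i-1)}$. Then $r^{(i-1)}-\beta_A\in\mathcal V_{N_i}^A$, so (6) gives
$$\|r^{(i)}\|_G\le Cbe^{-ik\ell}+2e^{-k\ell}\|r^{(i-1)}\|_G.$$
Iterate this inequality and use $\langle GW\varphi,r_A\rangle=\langle\varphi,r^{(J)}\rangle_G$. ■

**Lemma 7** *Suppose that, whenever $|M|=O(b^2)$, the full corrector has bias $o(1/\log n)$ and gives (5) variance at most $(\log n)^{-6}$. Then $P(\hat A=A_0)\to1$ uniformly over $\mathcal P(s)$.*

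Proof: In stage 1, Lemmas 4–6 give bias at most $Cb+o(|M|^{1/2})$ and variance at most $n^{-c}$.

In any stage, define $z\in\mathcal V_K^{A^c}$ by $\langle z,\varphi\rangle=\langle GW\varphi,r\rangle$. Statistic (5) has mean $\langle z_j,h\rangle$. Apply Chebyshev's inequality to each copy and Hoeffding's inequality to the median. By a union bound, with probability tending to one, Lemma 4 holds at every use and every score is within $o(1/\log n)$ of the corresponding $\|z_j\|$.

By (9),
$$\|z\|\le C|M|^{1/2}+\eta. \tag{10}$$
Each round therefore adds at most $Cs\log^2n$ covariates, and $|A|\le\bar s$ throughout.

Suppose that $M\ne\emptyset$, and take $\varphi=\Pi_K\beta_M$. By (C1) and (6), $\|\varphi\|^2\asymp|M|$ and $\|\beta_M-\varphi\|=o(\|\varphi\|)$. Since $\varphi=W\varphi-(W\varphi)_A$, (9) gives
$$L\sum_{j\in M}\|z_j\|\ge\langle z,\varphi\rangle\ge\{\kappa_--o(1)\}\|\varphi\|^2-\eta\|\varphi\|.$$
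If $\eta/|M|^{1/2}$ is below a sufficiently small constant, the right side is at least $c|M|$. By (10) and the Cauchy–Schwarz inequality, a fixed positive fraction of the members of $M$ then have $\|z_j\|\ge c$. All of these are added.

Thus stage 1 ends with $|M|\le Cb^2$, and stage 2 ends with $M=\emptyset$. In stage 3, the missed set is $\{j\}$ if $j\in A_0$ and is empty otherwise. The score is at least $c$ in the first case and $o(1/\log n)$ in the second. ■

**Lemma 8** *Let $\gamma>0$.*

*(i) There are $z_1\ge\dots\ge z_t\ge1$ with $\sum_l(z_l-1)=2\alpha+1$ and*
$$\alpha z_l+\gamma\Big(z_1+\sum_{i<l}z_i\Big)\le\alpha^*\qquad(1\le l\le t).$$

*(ii) The costs $u_l$ of the moves in any retained word satisfy $\sum_l(u_l-1)\le(2\alpha+1)y'/\alpha^*$.*

Proof: (i) Let $(q,r)$ minimize (2), and put $t=q+r$. Take $z_1=\dots=z_q=\alpha^*/(\alpha+q\gamma)$ and $z_{q+i}=\vartheta^iz_1$. These numbers sum to $2\alpha+1+t$. If $z_t<1$, then $r\ge1$, and decreasing $r$ by one would lower (2). Hence $z_t\ge1$, and in particular $r=0$ if $\vartheta=0$. The displayed expression equals $(\alpha+l\gamma)z_1$ for $l\le q$ and is constant for $l\ge q$.

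(ii) Delete the free moves, which affect neither the orders nor the sum. If none of the moves remain, there is nothing to prove. Otherwise let $t$ be their number. Write $z_l=x_i$ if the type after move $l$ is $i$, with $z_0=1$, and put $S_l=u_1+\dots+u_l$.

We have $u_l\le z_l$, and move $l$ has weight $u_l+(z_{l-1}-z_l)_+$. The decreases of $z$ up to move $l$ sum to at least $\max_{i\le l}z_i-z_l$. Retention therefore implies
$$(\alpha-\gamma)z_l+\gamma S_l+\gamma\max_{i\le l}z_i\le y'. \tag{11}$$
It suffices to prove
$$S_t\le(2\alpha+1+t)\,y'/\alpha^*. \tag{12}$$

Let $\bar z=\max_lz_l$. If $\gamma\ge\alpha$, then (11) gives $y'\ge\alpha\bar z+\gamma S_t\ge(\alpha+t\gamma)S_t/t$. Now (12) follows from (2) with $(q,r)=(t,0)$.

If $\gamma<\alpha$, then $(\alpha-\gamma)u_l+\gamma S_l+\gamma\bar z\le y'$ for every $l$. From the first maximizer of $z_l$ onward, this follows directly from (11). For earlier $l$, it follows from (11) at that maximizer. Consequently,
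$$S_l\le\min\{S_{l-1}+\bar z,\ \vartheta S_{l-1}+(y'-\gamma\bar z)/\alpha\}.$$
Use the first bound $q$ times and the second $t-q$ times. For $0\le q\le t$, this gives $S_t\le F_q(\bar z)$, where
$$F_q(z)=\vartheta^{t-q}qz+(1-\vartheta^{t-q})(y'-\gamma z)/\gamma.$$
The affine function $F_0$ decreases and $F_t$ increases. Choose $q\ge1$ such that $F_{q-1}$ is nonincreasing and $F_q$ is nondecreasing. These two functions agree at $z=y'/(\alpha+q\gamma)$, so their minimum never exceeds their common value there. Hence
$$S_t\le\frac{y'}{\alpha+q\gamma}\Big(q+\sum_{i=1}^{t-q}\vartheta^i\Big),$$
and (2) gives (12). ■

We turn to the lower bounds. From here to the end of this appendix, $U$ is uniform, the errors are standard normal, and $\sqrt n\le s\le n$. Put
$$\nu=\tfrac12(\sqrt{\kappa_+}+\sqrt{\kappa_-}),\qquad\rho=e^{-\ell},\qquad2\mu=\tfrac12(\sqrt{c_1}+L).$$
If a matrix $H$ has operator norm at most $\rho$, then the squared singular values of $\nu(\mathrm{Id}-H)$ lie in $[\kappa_-,\kappa_+]$.

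Fix a smooth function $\chi\ge0$ that is positive exactly on $(-1,1)$ and satisfies $\sum_{i\in\mathbb Z}\chi^2(x-i)=1$. We use the following interpolation fact. If the derivatives of orders $i\le\lceil\alpha\rceil$ of a function are bounded by $BN^i$, with $N\ge1$, then its $\alpha$-Hölder norm is at most $2BN^\alpha$. The same holds with $\gamma$ in place of $\alpha$.

**Lemma 9** *Let $q_0=\lfloor s/2\rfloor$, $N=64n/q_0$ and $g_0=\sqrt s\,N^{-\alpha}/\log n$. Define $v(u)=\sum_i\chi(Nu-i)\xi_i$, with independent $\xi_i\sim N(0,\mathrm{Id}_{q_0}/q_0)$. Let $Z_{B,1},\dots,Z_{B,n}$ be independent standard normal vectors in $\mathbb R^{q_0}$. With probability tending to one:*

*(i) Each coordinate of $g_0v$ has $\alpha$-Hölder norm $o(1)$, and $|\xi_i|\le2$ for all indices $i$ that occur.*

*(ii) Given the $U_l$ and $Z_{B,l}$, the vector $V=(v(U_l)^TZ_{B,l})_{l\le n}$ is centered Gaussian, with covariance eigenvalues in $[1/4,3]$.*

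Proof: Gaussian tail bounds give $|\xi_i|\le2$ and bound all coordinates of these vectors by $C\sqrt{\log n/s}$. This proves (i).

Let $Z$ have rows $Z_{B,l}^T$, and let $D_i=\operatorname{diag}\{\chi(NU_l-i)\}$. The covariance in (ii) is $\sum_iD_iZZ^TD_i/q_0$, and $\sum_iD_i^2=\mathrm{Id}$. With probability tending to one, each $D_i$ has at most $q_0/16$ nonzero entries. The corresponding rows of $Z$ have singular values in $[\sqrt{q_0}/2,3\sqrt{q_0}/2]$, except with probability $2e^{-q_0/32}$ (Vershynin, 2012, Corollary 5.35). A union bound proves (ii). ■

Write $\mathrm{KL}$ for relative entropy and $\mathcal I$ for mutual information.

**Lemma 10** *Let $\pi$ be uniform on the unit sphere of $\mathbb R^q$, $q\ge4$. Suppose that a Markov kernel $Q$ satisfies $\mathrm{KL}(Q_v\|Q_{v'})\le B|v-v'|^2$. Then every law $P$ on the sphere satisfies*
$$\mathrm{KL}(PQ\|\pi Q)\le(4B/q)\,\mathrm{KL}(P\|\pi).$$

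Proof: The sphere has Ricci curvature $q-2$. By the transportation inequality of Otto and Villani (2000), $P$ and $\pi$ have a coupling with $E|v-v'|^2\le2\,\mathrm{KL}(P\|\pi)/(q-2)$. Apply joint convexity of relative entropy. ■

The next construction has a depth $D$, real resolutions $N_1\le\dots\le N_D$, and link strengths $\rho_2,\dots,\rho_{D+1}\in(0,\rho]$. A total of $J$ depths, including the first, are called *splitting*. At every other depth, $N_t=N_{t-1}$. Define
$$q=\lfloor s/(3D4^J)\rfloor,\qquad g_t=\mu\Big/\prod_{i=t+1}^{D+1}\rho_i\quad(1\le t\le D).$$
If $\gamma>0$, we require that $D$ be fixed, that all depths be splitting, and that $\rho_t=cN_{\min(t,D)}^{-\gamma}$ with $c$ sufficiently small.

**Lemma 11** *There is a constant $C$ with the following property. If $N_1\ge n/q$ and*
$$\max_{1\le t\le D}\frac{g_t(JN_t)^\alpha\log n}{\sqrt q}\to0,\qquad C^D\frac n{g_0^2}\prod_{t=1}^D\frac n{qN_t}\to0, \tag{13}$$
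*then $\liminf R_n(s)\ge1/2$.*

Proof: The first limit implies $N_D\le\sqrt n$ and $g_1=o(g_0)$.

*Step 1: a forest.* A node $c$ of depth $t$ is a tuple of integers $i_\tau$, one for each splitting depth $\tau\le t$, such that
$$w_c(u)=\prod_\tau\chi(N_\tau u-i_\tau)$$
is not identically zero on $[0,1]$. Its parent $c^-$ is obtained by truncation to depth $t-1$. Its *slot* consists of $t$ and the residues of its indices modulo four. Put $\chi_c=\chi(N_t\,\cdot-i_t)$ if $t$ is splitting, and $\chi_c=1\{w_c\ne0\}$ otherwise. Then $w_c=\chi_cw_{c^-}$, and $\sum_cw_c^2=1$ at every depth.

An open interval of length at most $2/N_\tau$ meets at most four of the sets $\{\chi(N_\tau\,\cdot-i)>0\}$, and their indices are consecutive. This has three consequences.

- There are at most $4^J(N_D+3)$ leaves.
- Distinct nodes in one slot have disjoint sets $\{\chi_c\ne0\}$.
- If $\chi_c(u)\ne0$, then no node in the parent slot other than $c^-$ has nonzero weight at $u$.

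Give the roots independent uniform unit vectors $v_c\in\mathbb R^q$. Give every other node an independent Haar orthogonal matrix $O_c$, and set $v_c=O_cv_{c^-}$. Let $\zeta$ be an independent uniform sign.

*Step 2: the regression model.* Assign $q$ covariates to each slot, and label one further covariate $X_0$. For a slot $x$ of depth $t\ge2$ with parent slot $x^-$, and for a leaf slot $x'$, define
$$H_{x,x^-}(u)=\rho_t\sum_{c\in x}\chi_c(u)O_c,\qquad H_{0,x'}(u)=\rho_{D+1}\sum_{c\in x'}w_c(u)v_c^T.$$
All other blocks of $H$ vanish. The squares $\chi_c^2$ sum to at most one over the child slots of any slot, so $\|H\|_\infty\le\rho$.

Set $X=\nu\{\mathrm{Id}-H(U)\}^TZ$, with $Z$ standard normal. If $\gamma>0$, the $\gamma$-Hölder norm of $H$ in operator norm is at most a constant times the small factor in $\rho_t$. Thus (C4) and (C5) hold.

Define a vector function $\theta$ by $\theta_0=\zeta\mu$ and $\theta_x=\zeta g_t\sum_{c\in x}w_cv_c$ for slots of depth $t$. By Step 1, $(\mathrm{Id}-H)\theta$ vanishes outside the root slots. Therefore
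$$\theta(U)^TX=\nu\zeta g_1\sum_{\text{root slots }x}\ \sum_{c\in x}w_c(U)v_c^TZ_x. \tag{14}$$

Take a separate block $B$ of $q_0$ covariates, and give it the coefficient function $g_0v$ of Lemma 9. Give the slots and $X_0$ the coefficients $\theta$. Then add $2\mu$ to all coefficients in $B$ and the slots, and add $\mu$ to the coefficient of $X_0$. All remaining coefficients are zero.

At most $s$ covariates are relevant, and $X_0$ is relevant exactly when $\zeta=1$. With probability tending to one, all coordinates of all $v_c$ are at most $\log n/\sqrt q$ in absolute value. The $i$th derivative of $w_c$ is bounded by $(CJN_t)^i$ for $i\le\lceil\alpha\rceil$. By (13) and Lemma 9, the resulting law belongs to $\mathcal P(s)$ with prior probability tending to one. It therefore suffices to show that $\zeta$ cannot be guessed with error below $1/2-o(1)$.

*Step 3: separating the observations.* Subtract the contribution of the known constant coefficients from $Y$. Condition on the $U_i$, $Z_{B,i}$ and $Z_{0,i}$. With probability tending to one, Lemma 9(ii) holds, and every node of depth $t$ satisfies
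$$\sum_{i:\chi_c(U_i)\ne0}(1+Z_{0,i}^2)\le8n/N_t. \tag{15}$$
The contribution of $B$ and the errors is then a sum of two independent Gaussian vectors, the first having covariance $\sigma^2\mathrm{Id}$ with $\sigma=\nu g_0/2$. Reveal the second. The response becomes (14) plus independent noise of variance $\sigma^2$.

We now give another representation of this Gaussian experiment. For each observation, take independent standard normal vectors $Z'_x,W_x,W'_x$ and scalars $W''_x$. Reveal all $Z'_x$, together with
$$\begin{aligned}E_x&=\rho^{-1/2}H_{x,x^-}^TZ'_x+\tfrac12(1-\rho)W_x&&\text{for nonroot slots},\\ E'_x&=H_{0,x}^TZ_0+\tfrac12(1-\rho)W'_x&&\text{for leaf slots},\\ E''_x&=\nu\zeta g_1\rho^{-1/2}\sum_{c\in x}w_cv_c^TZ'_x+\tfrac13\sigma W''_x&&\text{for root slots}.\end{aligned}$$
For a leaf slot, form $\nu(\sqrt\rho Z'_x-E'_x)$. For any other slot, form $\nu(\sqrt\rho Z'_x-\sum_{x':x'^-=x}E_{x'})$. For the response, form $\sum_xE''_x$.

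These variables have the required conditional means and cross-covariances. Their variances are matched by adding independent normal noise, as follows.

- A leaf slot needs variance $\nu^2\{1-\rho-(1-\rho)^2/4\}\ge0$ per coordinate.
- Any other slot has at most four child slots. Let $h\le\rho^2$ be the sum of the squared norms of its links to them, which is a known function of $U$. The variance needed per coordinate is at least $\nu^2\{(1-\rho)(1-h/\rho)-(1-\rho)^2\}\ge0$.
- The response needs variance at least $5\sigma^2/9-\nu^2g_1^2(\rho^{-1}-1)\ge0$.

None of the added variances depends on $\zeta$, the $v_c$ or the $O_c$. The revealed variables are therefore at least as informative as the sample.

Assign to a node $c$ the revealed variables of its slot at the observations with $\chi_c(U_i)\ne0$. Different nodes use independent noise variables, and the unassigned variables are pure noise. The *edge data* $\mathcal E_c$ of a nonroot node are its pairs $(Z'_x,E_x)$. For a leaf, let $F_c$ be its variables $E'_x$. For any other node, let $F_c$ collect $(\mathcal E_{c'},F_{c'})$ over its children $c'$.

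*Step 4: contraction of information.* For a leaf, the Gaussian divergence formula and (15) give
$$\mathcal I(v_c;F_c)\le C\rho_{D+1}^2n/N_D.$$

For a node of depth $t\ge2$, consider the kernel from $v_c$ to $(v_{c^-},\mathcal E_c)$. Given $v_c=v$, the matrix $O_c$ is Haar distributed and $v_{c^-}=O_c^Tv$. For another input $v'$, couple $O_c$ with $RO_c$, where $R$ is a plane rotation taking $v$ to $v'$. This leaves $v_{c^-}$ unchanged, and $\|O_c-RO_c\|_F^2=2|v-v'|^2$. By (15) and convexity, the divergence between the two outputs is at most $C\rho_t^2(n/N_t)|v-v'|^2$.

The vector $v_{c^-}$ is independent of $\mathcal E_c$, and the pair is independent of $F_c$ given $v_c$. Apply Lemma 10 to the conditional law of $v_c$ given $F_c$, and average. This gives
$$\mathcal I(v_{c^-};\mathcal E_c,F_c)\le\mathcal I(v_{c^-},\mathcal E_c;F_c)\le\frac{C\rho_t^2n}{qN_t}\,\mathcal I(v_c;F_c).$$
The data from different children are independent given the parent's vector. Their joint information about that vector is therefore at most the sum of their separate informations.

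Finally, the collection of all $F_c$ is independent of $\zeta$, and different roots are independent given $\zeta$. For each root, compare the law of its pairs $(Z'_x,E''_x)$ given $(\zeta,F_c)$ with their law when $v_c$ is uniform. By symmetry, the latter does not depend on $\zeta$. Lemma 10 yields
$$\mathcal I(\zeta;\text{revealed variables})\le\frac{Cg_1^2n}{\sigma^2qN_1}\sum_{\text{roots }c}\mathcal I(v_c;F_c).$$
Multiply the bounds along each path and sum over the leaves. Since $g_1\rho_2\cdots\rho_{D+1}=\mu$, the result is at most the second expression in (13). It tends to zero, and Pinsker's inequality completes the proof. ■

## Appendix D. Proof of Theorem 1

(i) We verify the conditions of Lemma 7 for the tree corrector. Suppose that $|M|=O(b^2)$. Then $\|r\|_\infty\le Cb\log n$, and $\sqrt s=N_0^{y+o(1)}$.

Call a word *stopped* if it is not retained but is a retained word followed by one move. The moves available from $w$ sum to $(Gw)_A-G_*w_A$. Summing this identity over retained words and using $G_*w_{\omega S}=-Sw_\omega$, we obtain
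$$(GW\varphi)_A=\sum_{\omega S\text{ stopped}}Sw_\omega. \tag{16}$$

By induction, a function of type $i$ obtained after $l\le T+1$ moves has two properties.

- If $i<I$, it is piecewise polynomial on $N_i$ cells, of degree at most $(T+2+l)p$.
- If $i\ge1$, it is orthogonal to the piecewise polynomials on $N_{i-1}$ cells of degree at most $(T+2-l)p$.

Indeed, a projection move establishes both properties. Every other move multiplies by a piecewise polynomial of degree $p$ on $N_{i^-}$ cells, and $G_*^{-1}$ is constant on these cells.

We next bound the norms of the moves. If $w$ has type $i$ and $i'>i$, the first property gives
$$\Delta_{i'}\{(G_{A\cdot}-G^{i^-})w\}=\Delta_{i'}\{(G_{A\cdot}-G^{i'-1})w\}.$$
By (6), every nonfree move of weight $x$ therefore multiplies the norm by at most $CN_0^{-\gamma\max(x-\delta,1)}$. A free move multiplies it by at most $C$ in the first position. In later positions the input has coordinates only in $A$, and Lemma 4 gives the factor $CN_0^{-\gamma'}$.

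The word consisting of one free move is retained, so every term in (16) has norm $o(\|\varphi\|)$. Since the number of words is bounded, the first two bounds in (9) hold.

A term $\psi$ of type $i$ in (16) satisfies
$$|\langle\psi,r_A\rangle|\le C\sqrt s\,N_0^{-\alpha(x_i-\delta)}\|\psi\|\log n.$$
For $i=0$, this follows from the bound on $r$. For $i\ge1$, it follows from orthogonality and (6), because $g\in\mathcal V_{N_0}^A$.

If a stopped word has order above $y'$, its contribution is thus at most
$$N_0^{\,y-y'+\delta\{\alpha+\gamma(T+1)\}+o(1)}\|\varphi\|=N_0^{-(y'-y)/2+o(1)}\|\varphi\|.$$
Otherwise it has length $T+1$, and its contribution is at most $N_0^{\,y-\gamma'T+o(1)}\|\varphi\|$. The bias is therefore at most $n^{-c}$.

We also have $b^2/m=N_0^{-(2\alpha+1)+o(1)}$. By Lemmas 5 and 8(ii), the part of (5) arising from each retained word has variance at most
$$N_0^{-(2\alpha+1)(1-y'/\alpha^*)+o(1)}.$$
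The variance of their sum is at most $n^{-c}$, and Lemma 7 applies.

(ii) By monotonicity, we may take $s\asymp n^{a(y)}$ for a fixed $y>\alpha^*$. Let $z_1,\dots,z_D$ be the sequence in Lemma 8(i). In Lemma 11, put $N_\circ=n/q$ and
$$N_t=N_\circ^{\,z_{D+1-t}+\delta}$$
for a small fixed $\delta>0$.

Then $\sqrt q\asymp N_\circ^y$, and Lemma 8(i) gives $g_tN_t^\alpha\le CN_\circ^{\alpha^*+(\alpha+\gamma D)\delta}$. The first limit in (13) holds if $\delta$ is small enough. For the second,
$$\frac n{g_0^2}\asymp N_\circ^{2\alpha+1}\log^2n,\qquad\prod_{t=1}^D\frac n{qN_t}=N_\circ^{-(2\alpha+1)-D\delta}.$$
Lemma 11 completes the proof. ■

## Appendix E. Proof of Theorem 2

Note that $\sqrt{s_n}\,(s_n/n)^\alpha=\exp\sqrt{2\alpha\ell\log n}$, and recall that $k=\lceil(\log n)^{1/4}\rceil$.

For the upper bound, the tuning gives $J=O(k)$ and $Jk\ell=\sqrt{2\alpha\ell\log n}-O(k)$. If $|M|=O(b^2)$, Lemmas 4 and 6 bound the bias by $C2^Je^{-Jk\ell}b$. This is at most $e^{-k}$ when $C_1$ is sufficiently large.

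The cascade has $O(\sqrt{\log n})$ steps, and $b=e^{O(\sqrt{\log n})}$. Lemma 5 bounds the variance by
$$\frac1n\exp\Big\{\frac{\ell k^2J(J+1)}{2\alpha}+O(\sqrt{\log n})\Big\}.$$
Since $k(J+1)\le\sqrt{2\alpha\log n/\ell}-k$, this is at most $\exp\{-c(\log n)^{3/4}\}$. Lemma 7 applies.

For the lower bound, it suffices to take $s=\lceil s_n\exp\{C_1(\log n)^{1/4}\}\rceil$. Use Lemma 11 with
$$J=\lceil k^{-1}\sqrt{2\alpha\log n/\ell}\rceil+2,\qquad D=Jk,\qquad\rho_t=\rho.$$
For $0\le i<J$, make depth $ik+1$ splitting, and set $N_t=(n/q)e^{ik\ell/\alpha}$ for $ik<t\le(i+1)k$. Then
$$q=se^{-O(k)},\qquad g_tN_t^\alpha\le\mu e^{D\ell}(n/q)^\alpha,\qquad D\ell=\sqrt{2\alpha\ell\log n}+O(k).$$
The first limit in (13) follows when $C_1$ is sufficiently large.

Since $g_0\ge1$, the second expression in (13) is at most
$$n\exp\Big\{-\frac{\ell k^2J(J-1)}{2\alpha}+O(\sqrt{\log n})\Big\}.$$
It tends to zero because $k(J-1)\ge\sqrt{2\alpha\log n/\ell}+k$. ■

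## Appendix F. Proof of Theorem 3

Use $B$, $v$, $V$, $N$ and $g_0$ from Lemma 9. Let $\rho_0=cN^{-\gamma}$ with $c$ small, and set
$$X_B=\nu Z_B,\qquad X_1=\nu Z_1,\qquad X_0=\nu\{Z_0+\rho_0v(U)^TZ_B\}.$$
The remaining covariates are independent $N(0,\nu^2)$ variables. Give $B$ the coefficients $2\mu+g_0v$, give $X_1$ the coefficient $2\mu$, and set all others to zero. Thus $A_0=B\cup\{1\}$. With prior probability tending to one, the law belongs to $\mathcal P(s)$. The assumption on $s$ gives $\rho_0g_0\to\infty$, while $g_0^2\le s\le n$.

Use boldface for sample vectors. Let $P$ project onto the orthogonal complement of the spline regressors from $B$. It has rank at least $n/2$ and does not depend on the $\xi_i$. Because the spline spaces contain the constants,
$$P\mathbf Y=P(\nu g_0V+\mathbf e),\qquad\mathbf e=2\mu\mathbf X_1+\boldsymbol\varepsilon,\qquad|\mathbf e|^2=O_p(n).$$
By Lemma 9(ii), $|V|^2=O_p(n)$, and $|PV|^2\ge cn$ with probability tending to one. Since $\mathbf Z_0$ is independent of $PV$,
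$$\mathbf X_0^TP\mathbf Y\ge c\rho_0g_0n-O_p(g_0\sqrt n)-O_p(n).$$
Adding $X_0$ to $B$ reduces the residual sum of squares by at least $(\mathbf X_0^TP\mathbf Y)^2/|\mathbf X_0|^2$. With probability tending to one, this exceeds $c(\rho_0g_0)^2n$.

Adding $X_1$ instead reduces it by $|P'\mathbf Y|^2$. Here $P'$ is a projection of rank at most $n/s$ that satisfies $P'P=P'$ and does not depend on the $\xi_i$. Lemma 9(ii) gives
$$|P'\mathbf Y|^2=O_p(g_0^2n/s+n)=O_p(n).$$
Hence, with probability tending to one, $B\cup\{0\}$ has a strictly smaller residual sum of squares than $A_0$, and the two sets have the same size. By averaging, this also holds for some deterministic choice of the $\xi_i$ that gives a law in $\mathcal P(s)$. The claim for the $L_0$ penalty follows.

Now suppose that a least squares fit on $A_0$, with all components nonzero, minimizes (3). If $0<\|h_j\|_n\le\tau_n$, replacing $h_j$ by $(1-t)h_j$ lowers the penalty linearly in $t$ and raises the squared error only quadratically. All components must therefore exceed $\tau_n$, and the penalty is $\lambda_n|A_0|$. The least squares fit on $B\cup\{0\}$ has no larger penalty and a smaller squared error, a contradiction. ■

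## References

P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

F. A. Bornemann and P. Deuflhard. The cascadic multigrid method for elliptic problems. *Numerische Mathematik*, 75:135-152, 1996.

M.-Y. Cheng, T. Honda, and J.-T. Zhang. Forward variable selection for sparse ultra-high dimensional varying coefficient models. *Journal of the American Statistical Association*, 111:1209-1221, 2016.

W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 10:410-433, 2000.

J. Fan, Y. Ma, and W. Dai. Nonparametric independence screening in sparse ultra-high-dimensional varying coefficient models. *Journal of the American Statistical Association*, 109:1270-1284, 2014.

T. Hastie and R. Tibshirani. Varying-coefficient models. *Journal of the Royal Statistical Society, Series B*, 55:757-796, 1993.

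O. Klopp and M. Pensky. Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Annals of Statistics*, 43:1273-1299, 2015.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31, 2018.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173:361-400, 2000.

Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 211-249. Springer, 2017.

J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335-421. IMS, 2008.

X. Shen, W. Pan, and Y. Zhu. Likelihood-based selection and sharp parameter estimation. *Journal of the American Statistical Association*, 107:223-232, 2012.

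R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 210-268. Cambridge University Press, 2012.

M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55:2183-2202, 2009.

F. Wei, J. Huang, and H. Li. Variable selection and estimation in high-dimensional varying-coefficient models. *Statistica Sinica*, 21:1515-1540, 2011.

L. Xue and A. Qu. Variable selection in high-dimensional varying-coefficient models with global optimality. *Journal of Machine Learning Research*, 13:1973-1998, 2012.

C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 76:217-242, 2014.
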